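# Mean Parity and the Computational Threshold for Fair Probabilistic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of learning probabilistic scores that are as accurate and as fair as the best logistic model, with no assumption on the data distribution. Accuracy is measured by cross-entropy. Unfairness is measured by conditional means of scores and is charged at a price $\lambda$. We show that the problem has a sharp, explicit threshold in $\lambda$. Up to the threshold, reweighting the data makes an unconstrained learner return the best fair model in its own class. Beyond it, no efficient learner matches the best logistic model, whatever form its output takes. For mean score parity we also find the exact approximation ratio.

The lower bounds follow from a general theorem. The group-conditional laws of a linear score can be realized on features that look independent of the group to efficient algorithms if and only if those laws have the same mean. The proof constructs a degree-$D$ polynomial that is nearly zero in $L_1$ on uniform bits, yet has nearly any prescribed mean-zero law on $\Omega(D\log D)$-wise uniform bits. The theorem also determines, for each data set, how much of the fairness–accuracy frontier an efficient auditor can certify. All lower bounds are unconditional for statistical query algorithms. They hold for all polynomial-time algorithms under a conjecture of Feldman, Perkins and Vempala.

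**Keywords:** algorithmic fairness, probabilistic classification, pre-processing, statistical queries, bounded independence

## 1. Introduction

Many fair classifiers must output a probability, or *score*, that someone else turns into a decision. Wei, Natesan Ramamurthy and Calmon (2021) posed this task as the minimization of cross-entropy under constraints on conditional means of scores. They solved it in closed form, and their FairScoreTransformer (FST) applies the solution as post-processing or pre-processing.

Their guarantees rest on two assumptions. The base model must converge to the true conditional probability of the outcome. For pre-processing, the downstream modeler must also reproduce the transformed score. Both can fail for a restricted class such as logistic regression. The natural goal is then to match the best fair model *in the class*. This problem is not convex, because the constraints are linear in probabilities while the model is linear in log-odds.

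This paper determines when that goal can be met efficiently. Section 2 formulates it with a price $\lambda$ on unfairness and a constant $F$ that depends only on the criterion and the group–outcome probabilities. Section 3 gives its convex relaxation in closed form. Section 4 gives a pre-processing procedure that needs neither assumption when $\lambda\le 1/F$. Section 5 proves the following.

1. For every $\lambda>1/F$, no efficient learner matches the best logistic model (Theorem 4). For equalized odds with two groups, the threshold is the probability of the rarest group–outcome pair, whether or not the protected attribute is known at test time.
2. For mean score parity without the attribute, the best approximation ratio is exactly $\max\{1,\lambda F\}$ (Theorem 5).
3. A difference between groups in the law of a linear score can be concealed from efficient algorithms exactly when the means agree (Theorems 6 and 7).
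4. For each data set, once irrelevant features are allowed, the relaxation gives the best lower bound that an efficient auditor can certify (Theorem 8).

The third result is the main technical contribution. It does not depend on a particular loss or criterion, and it covers vector-valued scores. Section 6 concludes, and Appendix A contains the deferred proofs.

### 1.1 Related Work

The closest hardness result is that of Woodworth et al. (2017). They show, under an assumption on random XOR formulas, that it is hard to compete with linear predictors whose *sign* satisfies equalized odds. A sign constraint is invariant under scaling and contains agnostic learning of halfspaces. Mean-score criteria are smooth, and their difficulty turns out to depend on the price.

Zafar et al. (2017) and Donini et al. (2018) obtain convex programs by constraining the linear predictor instead of the probability. Agarwal et al. (2018) reduce fair classification to cost-sensitive classification, and Jiang and Nachum (2020) reweight and retrain. Our outer loop is that of Agarwal et al. Our inner loop needs only a cross-entropy minimizer.

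Lower bounds for improper learning of halfspaces and neurons represent a pseudorandom function by a low-degree polynomial and use monomials as features (Daniely, 2016; Diakonikolas and Kane, 2022; Diakonikolas et al., 2022; Tiegel, 2023). We use the same lifting. Those polynomials may be enormous on a small set, which is harmless for a bounded loss but not for cross-entropy. Controlling that set in $L_1$ is the new difficulty. Daniely et al. (2014) prove lower bounds for convex surrogate methods only.

Belrose et al. (2023) show that equal group means defeat all linear predictors under convex losses. Theorem 6 is a computational counterpart. Limits of bounded independence for linear forms appear in Bun and Steinke (2015). Our construction borrows finite-difference dual witnesses and their tensor products from the study of approximate degree (see Bun and Thaler, 2022). To our knowledge, Theorem 7 is new.

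## 2. Problem Formulation

Let $A$ be a protected attribute with finitely many values, and let $Y\in\{0,1\}$ be the outcome. We call $Z=(A,Y)$ the *cell*. The cell probabilities $p(z)>0$ are fixed and known. Given $Z$, the features $X\in[-1,1]^d$ have an arbitrary law. In the *aware* setting $A$ is among the features. In the *blind* setting it need not be.

### 2.1 Utility Measure

Let $H(r,s)=-r\log s-(1-r)\log(1-s)$. A score function $q$ has loss $\mathbb E H(Y,q(X))$. We write $\sigma(t)=1/(1+e^{-t})$ and call $t$ the *logit* of the score $\sigma(t)$.

### 2.2 Fairness Measures

A criterion is a list of functions $f_1,\dots,f_L$ of the cell, each with mean zero. Define
$$U(q)=\max_l\big|\mathbb E[f_l(Z)q(X)]\big|,\qquad F=\max_{l,z}|f_l(z)|.$$
The two main criteria of Wei et al. have this form.

- *Mean score parity* (MSP) uses $f_a=\mathbf 1\{A=a\}/\Pr(A=a)-1$. Here $F=1/\eta-1$, where $\eta\le1/2$ is the smallest group probability.
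- *Generalized equalized odds* (GEO) uses $f_{a,y}=\mathbf 1\{Z=(a,y)\}/p(a,y)-\mathbf 1\{Y=y\}/\Pr(Y=y)$.

For two groups $a,b$ we also consider *summed GEO*. It is $U=|\Delta_0|+|\Delta_1|=\max_\pm|\Delta_0\pm\Delta_1|$, where $\Delta_y=\mathbb E[q\mid a,y]-\mathbb E[q\mid b,y]$. Here $1/F=\min_z p(z)$.

### 2.3 Optimization Problem

For a price $\lambda>0$, let $\mathcal M=\operatorname{conv}\{\pm\lambda f_l\}$. The objective is
$$J(q)=\mathbb E H(Y,q)+\lambda U(q)=\max_{m\in\mathcal M}\mathbb E\big[H(Y,q)+m(Z)q\big].\tag{1}$$
Thus $\lambda$ selects a slope on the fairness–accuracy frontier. It bounds the $\ell_1$ norm of the Lagrange multipliers of FST. For a random logit $T$ we write $J(T)$ for $J(\sigma(T))$.

The benchmark is $\mathrm{OPT}=\min_{\|w\|_2\le B}J(w\cdot X)$. A learner may return any score function and must succeed with probability $0.9$. Randomized scores do not help, since $J$ is convex in $q$.

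## 3. Characterization of the Convex Relaxation

For a real number $m$ and $s=\sigma(t)$, define
$$\ell_m(y,t)=H(y,s)+ms=\log(1+e^t)-yt+m\sigma(t).$$
Let $\breve\ell_m(y,\cdot)$ be its greatest convex minorant. Put $\psi(u)=u-1-\log u$ for $u>1$, and $\psi(u)=0$ otherwise.

**Proposition 1.** *We have*
$$\breve\ell_m(y,t)=\ell_m(y,t)-\psi(ms)-\psi(-m(1-s)).\tag{2}$$
*In particular, $\ell_m(y,\cdot)$ is convex if and only if $|m|\le1$.*

The convexity for $|m|\le 1$ is a form of the self-concordance of the logistic loss (Bach, 2010). Define the relaxed objective
$$\breve J(T)=\max_{m\in\mathcal M}\mathbb E\,\breve\ell_{m(Z)}(Y,T).$$
It is convex in $T$ and is at most $J(T)$. A *spread* of a logit $T=T(X)$ is a finitely supported random variable $T'$ with $\mathbb E[T'\mid X,Z]=T$.

**Lemma 2.** *If $(X,Z)$ is finitely supported, then $\breve J(T)$ is the infimum of $J(T')$ over spreads $T'$ of $T$.*

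The law of a spread may depend on the unobserved cell, so the relaxation might seem too optimistic. Theorem 6 shows that an efficient algorithm cannot rule out that a spread is itself a linear function of the features.

### 3.1 Comparison to the Optimal Transformed Score

The FST score $r^*(\mu;r)$ is the minimizer of $H(r,s)+\mu s$ over $s\in[0,1]$. By Proposition 1 of Wei et al.,
$$r^*(\mu;r)=\frac{1+\mu-\sqrt{(1+\mu)^2-4r\mu}}{2\mu},\qquad r^*(0;r)=r.\tag{3}$$
It is continuous, it is nonincreasing in $\mu$, and $r^*(\mu;1)=1$ for $\mu\le1$. For $0<r<1$ it solves $r=s+\mu s(1-s)$.

The range of $r^*(m;\cdot)$ is exactly the set of scores at which $\breve\ell_m=\ell_m$. Convexity therefore ends at the multiplier where FST stops mapping onto $[0,1]$. The corrections available up to that point are substantial: $r^*(-1;r)=\sqrt r$.

## 4. Proposed Reweighting Procedure

Suppose a modeler has a convex class $\mathcal F$ of logit functions, unknown to the data owner. As in FST pre-processing, the owner publishes each point twice, with labels $0$ and $1$ and weights $\alpha_0,\alpha_1\ge0$. The modeler returns a minimizer of weighted cross-entropy over $\mathcal F$. Expectations in this section are over the training set.

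### 4.1 Reweighting for a Fixed Multiplier

Fix $m\in\mathcal M$ and start from any model in $\mathcal F$. If the current score of a point $(x,z)$ is $s$, publish
$$\alpha_1=y+\max\{-m(z),0\}\,s,\qquad \alpha_0=1-y+\max\{m(z),0\}(1-s),\tag{4}$$
and retrain. Do this $K$ times.

### 4.2 Updating the Multiplier

Run exponential weights for $I$ rounds over the $2L$ functions $\pm\lambda f_l$. In round $i$, apply Section 4.1 to their weighted average $m_i$ and obtain $t_i$. Give each function $m$ the reward $\mathbb E[m\,\sigma(t_i)]$. Finally let $\bar t$ be the average of the $t_i$, and publish $\alpha_1=\sigma(\bar t)$ and $\alpha_0=1-\sigma(\bar t)$.

**Theorem 3.** *Let $\lambda\le1/F$, and let $\mathcal F$ have $L_2$ diameter $\Gamma$. On the final data set the modeler returns $\bar t$, and*
$$J(\bar t)\le\inf_{t\in\mathcal F}J(t)+\frac{\Gamma^2}{2(K+2)}+\sqrt{\frac{2\log(2L)}{I}}.$$

## 5. Computational Guarantees and Limits

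### 5.1 Assumptions

**Assumption 1.** *$Y$ is not in the span of $1,f_1,\dots,f_L$. Each function $\pm f_l$ is nonpositive on some cell with $y=1$.*

This holds for MSP and GEO with any number of groups, and for summed GEO.

A statistical query (SQ) algorithm (Kearns, 1998) obtains expectations of $[-1,1]$-valued functions, each up to an adversarial error $\tau$. We call it *efficient* if the number of queries and $1/\tau$ are polynomial in $d$ and $B$. We also call polynomial-time algorithms on samples efficient; their outputs must be evaluable in polynomial time.

Our positive results hold in both senses. Our negative results are unconditional in the first sense. In the second sense they use the following assumption.

A law $Q$ on $\{\pm1\}^n$ is *$k$-wise uniform* if any $k$ coordinates are uniform. Given a secret $\varsigma\in\{\pm1\}^N$, a *planted clause* is a pair $(\mathbf i,b)$. Here $\mathbf i$ is a uniform $n$-tuple of distinct indices, and $b_j=\varsigma_{i_j}x_j$ with $x\sim Q$. In a *uniform clause*, $x$ is uniform.

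**Assumption 2** (Feldman et al., 2018, Conjecture 1.5). *Let $Q$ be a fixed $k$-wise uniform law mixed with a positive fraction of the uniform law. Any polynomial-time algorithm that distinguishes planted from uniform clauses with probability $2/3$, for every secret, needs $\tilde\Omega(N^{(k+1)/2})$ clauses.*

### 5.2 Results

**Theorem 4 (sharp threshold).** *Fix the criterion and the cell probabilities.*

*(a) If $\lambda\le1/F$, an efficient learner, polynomial also in $1/\varepsilon$, returns a logistic model with $J\le\mathrm{OPT}+\varepsilon$.*

*(b) If $\lambda>1/F$ and Assumption 1 holds, there is $\varepsilon_0>0$ such that no efficient learner guarantees $J\le\mathrm{OPT}+\varepsilon_0$ in the blind setting.*

*(c) For summed GEO, (b) also holds in the aware setting.*

**Theorem 5 (exact ratio).** *Consider blind MSP with given group probabilities and arbitrary outcome rates. The guarantee $J\le C\cdot\mathrm{OPT}+\varepsilon$, with $C\ge1$, is efficiently attainable for every $\varepsilon>0$ if and only if $C\ge\lambda F$.*

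To state the underlying theorem, let $V$ be a finitely supported random variable. For each value $v$, let $\nu_v$ be a law on $\mathbb R^{d'}$ with finite mean. Write $\mathcal W_1$ for the Wasserstein-1 distance.

We call $(\nu_v)$ *concealable* if, for every $\delta>0$ and every efficient test, there are $d,B$, a law $P_0$ of $(V,\tilde X)$ with $\tilde X\in[-1,1]^d$, and a randomly chosen law $P_1$, both with the given marginal of $V$, such that:

1. Under $P_0$, $\tilde X$ has mean zero and is independent of $V$.
2. For each realization of $P_1$ there are an intercept $w_0$ and a matrix $W$ of Frobenius norm at most $B$ with $\mathcal W_1\big(\mathrm{Law}(w_0+W\tilde X\mid V=v),\nu_v\big)\le\delta$ for all $v$.
3. The acceptance probabilities of the test under $P_0$ and $P_1$ differ by at most $\delta$. For an SQ test, this holds for some valid answers.

**Theorem 6 (concealment).** *The family $(\nu_v)$ is concealable if and only if all the $\nu_v$ have the same mean. In that case $w_0$ can be taken to be that mean.*

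**Theorem 7 (bounded independence).** *Let $(\nu_v)$ be finitely many mean-zero laws on $\mathbb R^{d'}$, and let $\delta>0$. There is $\gamma>0$ such that the following holds for infinitely many $D$. There are a $k$-wise uniform law $Q$ on some cube, with $k\ge\gamma D\log D$, and multilinear polynomial maps $t_v$ of degree at most $D$ with no constant term, such that*
$$\mathbb E_{\rm unif}\|t_v\|\le\delta,\qquad \mathcal W_1\big(\mathrm{Law}_Q(t_v),\nu_v\big)\le\delta.$$

The last result concerns the claim that no less discriminatory model of equal accuracy exists, which arises in fair lending (Gillis et al., 2024). An *auditor* outputs a number that, on every distribution, is at most $\mathrm{OPT}$ with probability $0.9$. A *padding* of $P$ appends mean-zero features independent of $(X,Z)$. Let $\mathrm{REL}(P)=\inf_w\breve J(w\cdot X)$.

**Theorem 8 (auditing).** *Let $\varepsilon>0$.*

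*(a) Some efficient auditor outputs at least $\mathrm{REL}(P)-\varepsilon$ with probability $0.9$, on every padding of every $P$.*

*(b) For every finitely supported $P$ and every efficient auditor, there are a padding of $P$ and a bound $B$ on which the output is at most $\mathrm{REL}(P)+\varepsilon$ with probability at least $0.8$.*

### 5.3 Discussion

The distance $\mathcal W_1$ controls every Lipschitz loss, so Theorem 6 applies equally to the hinge loss and to multi-class cross-entropy. Theorem 7 has no $L_2$ version, because $\|t_v\|^2$ has degree $2D$ and so has the same expectation under both laws.

Knowing $A$ does not move the threshold for summed GEO, but it removes the threshold for MSP. In aware MSP, $m$ is a function of $X$. Minimize the convex function $\mathbb E\breve\ell_m(Y,w\cdot X)$ and clip the score to the range of $r^*(m;\cdot)$. By the proof of Proposition 1, the clipped logit $\tilde t$ satisfies $\ell_m(y,\tilde t)\le\breve\ell_m(y,t)$ for both outcomes. The outer loop of Section 4.2, averaging scores instead of logits, then reaches $\mathrm{OPT}+\varepsilon$ at every price.

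### 5.4 Proof Outlines

#### 5.4.1 Concealment (Theorems 6 and 7)

The central step is a polynomial with a rare event that can be switched on without changing any low-order marginal.

**Lemma 9.** *There are $\gamma_0>0$ and an unbounded sequence of degrees $c$, with $\delta_c\to0$, for which the following exist: a mean-zero polynomial $h$ of degree $c$ on a cube, a $k$-wise uniform law $Q$ with $k\ge\gamma_0c\log c$, and $\beta\in(0,1]$, such that*

1. *$\mathbb E_{\rm unif}|h|\le\delta_c\beta$;*
2. *under $Q$, $h$ can be coupled with $\xi\in\{0,\pm1\}$ so that $\Pr(\xi=1)=\Pr(\xi=-1)=\beta/2$ and $\mathbb E|h-\xi|\le\delta_c\beta$.*

The polynomial is a product of $c$ sums of about $M$ bits each. Where its $L_1$ mass lies, about $c\rho/M$ factors have magnitude $\rho$. Resolving such a factor with an even polynomial takes degree about $M/\rho^2$. Locating the mass therefore takes degree about $c\sum_\rho1/\rho$, which is much larger than $c$. Appendix A.2 makes this precise. Appendix A.3 combines copies of $h$ to prove Theorem 7, and Appendix A.4 deduces Theorem 6.

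#### 5.4.2 Auditing (Theorem 8)

For (a), note that $\breve\ell_m$ is convex and 1-Lipschitz in $t$, and 1-Lipschitz in $m$. Replace $\mathcal M$ by a finite net. The subgradient method, which works with statistical queries (Feldman et al., 2017), then estimates $\min_{\|w\|\le B}\breve J$ within $\varepsilon/2$. Output the estimate minus $\varepsilon/2$. By Jensen's inequality, padding cannot bring this minimum below $\mathrm{REL}(P)$.

For (b), Lemma 2 gives $T=w\cdot X$ and a spread with $J(T')<\mathrm{REL}(P)+\varepsilon$. Apply Theorem 6 with $V=(X,Z)$ and $\nu_v=\mathrm{Law}(T'-T\mid V=v)$. Use the test that runs the auditor on the features $(X,\tilde X)$ and accepts if its output is at most $\mathrm{REL}(P)+\varepsilon$.

Each $\ell_m$ is $(1+\lambda F)$-Lipschitz. For small $\delta$, the linear logit $w\cdot X+W\tilde X$ therefore has $J<\mathrm{REL}(P)+\varepsilon$ under $P_1$. The test accepts with probability at least $0.9$ under $P_1$, and hence at least $0.8$ under the padding $P_0$. ∎

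#### 5.4.3 Threshold and Ratio (Theorems 4 and 5)

If $\lambda\le1/F$, Proposition 1 shows that $J(w\cdot X)$ is a maximum of $2L$ convex Lipschitz functions. The subgradient method gives Theorem 4(a). For $\lambda>1/F$, indexing $J$ by the price, we have $J_{1/F}\le J_\lambda\le\lambda F\,J_{1/F}$. Solving the problem at price $1/F$ thus attains the ratio $\lambda F$.

For the lower bounds, let $J^*(P)$ be the minimum of $J$ over all score functions of $X$.

**Lemma 10.** *Let $P$ be finitely supported, and suppose $\breve J(T)<c_1<c_2<J^*(P)$ for some logit $T(X)$. Then no efficient learner guarantees $J\le c_2$ on all instances with $\mathrm{OPT}\le c_1$. If $X$ determines $A$ under $P$, this holds in the aware setting.*

*Proof.* Encode $X$ by indicators, so that $T$ is linear. Conceal a spread of $T$ as above, so that $\mathrm{OPT}\le c_1$ under $P_1$. Under $P_0$ every score $q(X,\tilde X)$ has $J\ge J^*(P)$, since averaging over $\tilde X$ cannot increase $J$.

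The test runs the learner and replaces its output by $(1-2\varepsilon)q+\varepsilon$. This makes the loss bounded and raises $J$ by at most $-\log(1-2\varepsilon)$. The test estimates $J$ and accepts if it is below $(c_2+J^*(P))/2$. For small $\varepsilon$, a successful learner would make this test distinguish $P_1$ from $P_0$. ∎

Appendix A.5 constructs distributions with the required gaps, which completes both theorems.

## 6. Conclusion

Fair probabilistic classification against logistic models is efficiently solvable up to the price $1/F$, and reweighting suffices there. Beyond that price it is hard in the blind setting, and for summed GEO also in the aware setting. The cause is that any mean-preserving change to a logit can be concealed.

The results have limits. The lower bounds are worst-case and only slightly superpolynomial, and their constants are very large. They do not predict the behavior of heuristics on common data sets. Outside the SQ model they are conditional. The procedure of Section 4 requires repeated retraining.

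Two questions remain. One is whether $D\log D$ is the right order in Theorem 7. The other is what happens for losses that grow faster than linearly in the predictor, where $\mathcal W_1$ approximation is not enough.

## Appendix A. Proofs

### A.1 Proofs for Sections 3 and 4

**Proof of Proposition 1.** Take $m\ge0$; the other case follows from $(y,t,m)\mapsto(1-y,-t,-m)$. The second derivative of $\ell_m$ is $s(1-s)[(1-ms)+m(1-s)]$, which is nonnegative where $ms\le1$. Where $ms>1$, the right side of (2) equals $(1-y)t+1+\log m$. The two pieces join with equal slopes because $\psi'(1)=0$. So (2) is a convex minorant.

On the half-line $ms\ge1$, it differs from $\ell_m$ by at most $\psi(m)$. Any convex minorant minus the affine piece is thus convex and bounded above on that half-line, hence nonincreasing. It is nonpositive at the junction, so it is nonpositive throughout. ∎

**Proof of Lemma 2.** The value $\breve\ell_m(y,t)$ is the infimum of $\mathbb E\ell_m(y,T')$ over finitely supported $T'$ with mean $t$. In particular, it is concave and 1-Lipschitz in $m$. Spreads are closed under mixtures, and $\mathbb E\ell_{m(Z)}(Y,T')$ is affine in the mixture and in $m$. Since $\mathcal M$ is compact and convex, the minimax theorem gives the claim. ∎

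**Proof of Theorem 3.** Here $|m|\le1$, so $\mathcal L_m(t)=\mathbb E\ell_{m(Z)}(Y,t)$ is convex. Let $\mathsf d(a,b)=a\log(a/b)-a+b\ge0$. At a new score $s'=\sigma(t')$, the weighted loss from (4) equals, up to a constant,
$$\ell_m(y,t')+\max\{m,0\}\,\mathsf d(1-s,1-s')+\max\{-m,0\}\,\mathsf d(s,s').$$
The added terms are nonnegative. They are at most $\mathsf d(s,s')+\mathsf d(1-s,1-s')$, which is the Bregman divergence of $\log(1+e^t)$ and is at most $(t'-t)^2/8$.

Fix $t^*\in\mathcal F$, and let $e_k$ be the excess of the $k$th inner iterate $t^{(k)}$ over $\mathcal L_m(t^*)$. Comparing the next iterate with $(1-\gamma)t^{(k)}+\gamma t^*$ gives
$$e_{k+1}\le(1-\gamma)e_k+\gamma^2\Gamma^2/8.$$
With $\gamma=2/(k+2)$, induction gives $e_K\le\Gamma^2/(2(K+2))$ for $K\ge1$. This is the usual majorization–minimization argument (Mairal, 2013).

The rewards lie in $[-1,1]$, so exponential weights has average regret at most $\sqrt{2\log(2L)/I}$. By convexity,
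$$J(\bar t)\le\max_m\frac1I\sum_i\mathcal L_m(t_i)\le\frac1I\sum_i\mathcal L_{m_i}(t_i)+\sqrt{2\log(2L)/I}.$$
Since $\mathcal L_{m_i}(t^*)\le J(t^*)$, the bound follows. Finally $\bar t\in\mathcal F$, and cross-entropy is strictly proper, so the last fit equals $\bar t$ on the training points. ∎

### A.2 Proof of Lemma 9

**Step 1: an interpolation formula.** Let $g=256$. For $j\ge1$, the *nodes of order $j$* are $1$, $g$, and $g^2o$ for odd $o\le2j-1$. We call $g$ the *good* node. Assign the weights
$$\omega(1)=1,\qquad\omega(g)=\tfrac1{16},\qquad\omega(g^2o)=2g^{-2}o^{-3}e^{-o^2/(4j)}.$$
We claim that there is a signed measure $\pi$ on the nodes other than $g$ such that
$$|\pi(a)|\le\omega(a),\qquad \partial:=\delta_g-\pi\ \text{ annihilates even polynomials of degree}\le2j.\tag{5}$$

Take $\pi(a)$ to be the Lagrange coefficients for interpolation in the variable $a^2$. Then
$$\pi(1)=\prod_o\frac{g^4o^2-g^2}{g^4o^2-1}\in(0,1],\qquad|\pi(g^2o)|\le\frac{\Pi_o}{g^2o^2},\qquad\Pi_o:=\prod_{o'\ne o}\frac{o'^2}{|o'^2-o^2|}.$$
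We have $\Pi_1=\prod_{i=2}^j\big(1+\frac1{4i(i-1)}\big)\le e^{1/4}$. For $o=2l-1$ and $o'=2i-1$, we have $|o'^2-o^2|=4|i-l|(i+l-1)$. Hence $o\,\Pi_o$ is proportional to $1/((j-l)!\,(j+l-1)!)$, and
$$\frac{o\,\Pi_o}{\Pi_1}=\prod_{i=1}^{l-1}\frac{j-i}{j+i}\le e^{-l(l-1)/j}=e^{-(o^2-1)/(4j)}.$$
Since $e^{1/4}e^{1/(4j)}<2$, (5) follows.

**Step 2: many scales in one binomial variable.** Let $R$ be a large integer and $M=8g^4R^2$. Let $u$ be half the sum of $2M$ uniform signs, and let $\mathsf p_a=\Pr(u=a)$. Then $\mathbb E|u|=M\mathsf p_0$, and for $1\le a\le M/2$,
$$\frac{\mathsf p_a}{\mathsf p_0}=\prod_{i=1}^a\frac{M-i+1}{M+i}\ge e^{-2a^2/M}.\tag{6}$$

For $\rho=1,\dots,R$, set $j_\rho=\lfloor R^2/\rho^2\rfloor\ge R^2/(2\rho^2)$. We attach a random *type* in $\{0,\dots,R\}$, depending on the signs only through $|u|$, so that
$$\Pr(\text{type}=\rho,\ |u|=\rho a)=\mathsf p_0\,\omega(a)\quad\text{for each node }a\text{ of order }j_\rho.$$
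Type $0$ receives the remaining mass.

To see that this is possible, fix a magnitude $a'\ge1$. Its probability is $2\mathsf p_{a'}$.

- The nodes $1$ and $g$ request at most $\frac{17}{16}\mathsf p_0$, and only if $a'\le gR$. In that case (6) gives $\mathsf p_{a'}\ge0.99\,\mathsf p_0$.
- For each odd $o$, at most one type has $\rho g^2o=a'$. In that case $a'\le2g^2R^2\le M/2$ and $2a'^2/M=\rho^2o^2/(4R^2)\le o^2/(4j_\rho)$. By (6), the request is at most $2g^{-2}o^{-3}\mathsf p_{a'}$.

The total request is below $2\mathsf p_{a'}$.

**Step 3: where the $L_1$ mass lies.** Take $c=M^3$ independent blocks, and let $h_0=u_1\cdots u_c$. A *configuration* lists the types and magnitudes of all blocks. Let $n_\rho$ be the number of blocks of type $\rho$. Call a configuration *typical* if, for each $\rho\ge1$, we have $n_\rho\ge8\rho c/M$ and at least three quarters of those blocks are at the good node.

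Under the tilted law with density $|h_0|/\mathbb E|h_0|$, the blocks remain independent. A block has type $\rho$ and node $a$ with probability $\rho a\,\omega(a)/M$. For the good node this is $16\rho/M$. For the others it totals at most $(1+2\sum_{o}o^{-2})\rho/M\le4\rho/M$.

Apply Chebyshev's inequality to $n_\rho$, and to the number of good blocks of type $\rho$ minus three times the number of other blocks of that type. The conditions for type $\rho$ fail with tilted probability at most $16M/c$. So typical configurations have tilted probability at least $1/2$.

The variable $|h_0|$ takes at most $(c+1)^M$ nonzero values. Hence for some $s>0$, the event $E=\{\text{typical},\ |h_0|=s\}$ has tilted probability at least $\frac12(c+1)^{-M}$. With $h=h_0/s$, this says
$$\mathbb E|h|\le2(c+1)^M\Pr(E).\tag{7}$$

**Step 4: extending $\mathbf 1_E$ to a function with no low-degree part.** Fix a type $\rho\ge1$ with $n\ge1$ blocks. For a string $\mathbf a$ of $n$ nodes, put $\omega(\mathbf a)=\prod_i\omega(a_i)$. Call $\mathbf a$ typical if its set $G$ of good positions has size at least $3n/4$. For such a string, define the signed measure
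$$\kappa_{\mathbf a}=\sum_{S\subseteq G,\ |S|>n/4}\ \bigotimes_{i\in S}\partial\ \bigotimes_{i\in G\setminus S}\pi\ \bigotimes_{i\notin G}\delta_{a_i}.\tag{8}$$
The sum over all $S\subseteq G$ equals $\delta_{\mathbf a}$. So $\delta_{\mathbf a}-\kappa_{\mathbf a}$ is the sum of the terms with $|S|\le n/4$. These terms are supported on strings with at most $n/4$ good positions. Thus $\kappa_{\mathbf a}$ agrees with $\delta_{\mathbf a}$ on typical strings.

For every string $\mathbf a'$ that is not typical, we claim
$$\sum_{\mathbf a\ \rm typical}\omega(\mathbf a)\,|\kappa_{\mathbf a}(\mathbf a')|\le(3/4)^n\,\omega(\mathbf a').\tag{9}$$
Expand the left side over pairs $(G,S)$ with $S\subseteq G$ and $|S|\le n/4$. There are at most $3^n$ pairs. A pair contributes only for the one string $\mathbf a$ that agrees with $\mathbf a'$ outside $G$, and only if the good set $G'$ of $\mathbf a'$ lies in $S$. By (5), its contribution is at most $16^{-(|G|-|G'|)}\omega(\mathbf a')\le4^{-n}\omega(\mathbf a')$. This proves (9).

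Now take each configuration in $E$, weighted by its probability. Keep its types and its type-0 magnitudes. For every $\rho\ge1$, replace the point mass at its type-$\rho$ string by the measure (8). Let $\phi$ be the density of the resulting signed measure with respect to the law of the configuration.

On typical configurations, $\phi=\mathbf 1_E$. Elsewhere,
$$|\phi|\le1/\Lambda_R,\qquad\Lambda_R:=(4/3)^{8M^2}.$$
Indeed, $\phi=0$ if some $n_\rho$ is too small. Otherwise, take absolute values and enlarge $E$ to all typical configurations. The sum factors over types. A typical string contributes the factor $1$. At least one string is not typical, and it contributes at most $(3/4)^{n_\rho}$ by (9), where $n_\rho\ge8M^2$.

Finally, consider a monomial in the original signs. Its conditional expectation given the configuration is a polynomial in the magnitudes, even in each, whose total degree is at most that of the monomial. This is the symmetrization of Minsky and Papert (1969), followed by averaging over the sign of each $u_i$.

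Each term of our signed measure applies $\partial$ to more than $n_\rho/4$ blocks of every type $\rho$. By (5), it annihilates every such polynomial of total degree at most
$$\sum_{\rho=1}^R\frac{n_\rho}{4}\,2j_\rho\ \ge\ \frac{2cR^2}{M}\sum_{\rho=1}^R\frac1\rho\ \ge\ \frac{c\log R}{4g^4}.$$
So $\phi$ is orthogonal to all monomials of degree at most $k=\lfloor c\log R/(4g^4)\rfloor$, including the constant. Since $\log c=O(\log R)$, we have $k\ge\gamma_0c\log c$ for large $R$.

**Step 5: the planted law.** The function $1+\Lambda_R\phi$ is a probability density on signs and types. Let $Q$ be its marginal on signs. By Step 4, $Q$ is $k$-wise uniform.

Put $\xi=h\mathbf 1_E$ and $\beta=(1+\Lambda_R)\Pr(E)$. Under the new law, $|\xi|=1$ with probability $\beta$, and $\xi=0$ otherwise. Negating the first block shows that $\xi$ is symmetric. Off $E$ the density is at most $2$. By (7), both $\mathbb E_Q|h-\xi|$ and $\mathbb E_{\rm unif}|h|$ are at most $\delta_c\beta$, where
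$$\delta_c=4(M^3+1)^M(3/4)^{8M^2}\to0.\qquad∎$$

### A.3 Proof of Theorem 7

Let $G$ be standard normal. Each $\nu_v$ is the law of a measurable function of $G$, and polynomials are dense in Gaussian $L_1$. So there are an integer $r$ and vectors $a_{v,j}$ such that $\sum_{j=1}^ra_{v,j}\mathrm{He}_j(G)$ is within $\delta/2$ of $\nu_v$ in $\mathcal W_1$. Here $\mathrm{He}_j$ is the monic Hermite polynomial. No constant term is needed because $\nu_v$ has mean zero.

Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, and put $\theta=n\beta$. With $e_j$ the elementary symmetric polynomial, define
$$\Phi_v(\xi)=\sum_{j=1}^ra_{v,j}\,j!\,\theta^{-j/2}e_j(\xi_1,\dots,\xi_n).$$
We use a classical limit for symmetric statistics (Rubin and Vitale, 1980). Along any sequence of pairs $(n,\beta)$ with $\theta\to\infty$, the first power sum of the $\xi_i/\sqrt\theta$ converges in law to $G$. The second tends to $1$ in probability, and the higher ones tend to $0$. By Newton's identities, the variables $j!\,\theta^{-j/2}e_j$ converge jointly in law to $\mathrm{He}_j(G)$. Their second moments are at most $j!$, so the convergence also holds in $\mathcal W_1$.

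Hence there is $\theta_0$, independent of $\beta$, such that $\Phi_v(\xi)$ is within $3\delta/4$ of $\nu_v$ whenever $\theta\ge\theta_0$. Take $n=\lceil\theta_0/\beta\rceil$ independent copies of the construction in Lemma 9, and set $t_v=\Phi_v(h_1,\dots,h_n)$. Then $\theta\le\theta_0+1$. By independence,
$$\mathbb E_{\rm unif}|e_j(h)|\le\frac{(\delta_c\theta)^j}{j!},\qquad\mathbb E_Q|e_j(h)-e_j(\xi)|\le\frac{\theta^j}{j!}\big((1+\delta_c)^j-1\big).$$
Both bounds tend to zero as $c\to\infty$. The product law is still $k$-wise uniform. The map $t_v$ has no constant term and has degree at most $D=rc$, where $r$ is fixed. ∎

### A.4 Proof of Theorem 6

**Necessity.** Suppose two means are at distance $\gamma>0$, and let $\delta<\min\{\gamma/4,1/2\}$. Under $P_1$, two conditional means of $\tilde X$ are then at distance at least $\gamma/(2B)$. Under $P_0$ they coincide. Estimating them gives an efficient test.

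**Sufficiency.** Subtract the common mean. Let the resources of the test be at most $(dB)^C$. Apply Theorem 7 with $k>6CD$ and with accuracy $\delta/2$ divided by the number of values of $V$. Mix $Q$ with a small fraction of the uniform law. Since the $t_v$ are bounded, this changes their laws arbitrarily little in $\mathcal W_1$.

Let $n$ be the dimension of the cube, and let $N\to\infty$. Draw an independent uniform secret $\varsigma^v\in\{\pm1\}^N$ for each value $v$. An example contains one clause for each $v$. Under $P_0$ all clauses are uniform. Under $P_1$, clause $v$ is planted with secret $\varsigma^v$ when $V=v$, and is uniform otherwise.

For each clause $(\mathbf i,b)$, each nonempty $S\subseteq[n]$ with $|S|\le D$, and each $\mathbf j\in[N]^S$, include the feature
$$\mathbf 1\{\mathbf i_S=\mathbf j\}\prod_{l\in S}b_l.$$
These features have mean zero under $P_0$. Let $x^v_l=\varsigma^v_{i_l}b_l$ be the decoded signs of clause $v$. Then $\sum_vt_v(x^v)$ is linear in the features, with $d=O(N^D)$ and $B=O(N^{D/2})$. Given $V=v$, one summand is close in law to $\nu_v$ and the others are small in $L_1$. This proves properties 1 and 2.

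*SQ tests.* Fix a query. Condition on $V=v$ and average over the other clauses. This leaves a function of $(\mathbf i,b)$, whose Fourier coefficients in $b$ we denote by $c_{\mathbf i}(S)\in[-1,1]$. Its expectations under $P_1$ and $P_0$ differ by
$$\sum_{|S|>k}\mathbb E_Q\Big[\prod_{l\in S}x_l\Big]\ \mathbb E_{\mathbf i}\Big[c_{\mathbf i}(S)\prod_{l\in S}\varsigma^v_{i_l}\Big].$$
The last factor is a polynomial in $\varsigma^v$ with $\binom N{|S|}$ coefficients, each at most $\binom N{|S|}^{-1}$ in size. Its mean square is thus at most $\binom N{|S|}^{-1}$. So the expected absolute difference is $O(N^{-k/2})$.

Answer every query by its expectation under $P_0$. The queries then do not depend on the secrets. By Markov's inequality and a union bound, some answer is invalid for $P_1$ with probability $O((dB)^{2C}N^{-k/2})=o(1)$.

*Polynomial-time tests.* Suppose the advantage exceeds $\delta$ for all large $N$. Order the values of $V$, and let hybrid $i$ plant clauses only for the first $i$ values. Some two adjacent hybrids have acceptance probabilities that differ by a constant.

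Given uniform or planted clauses, we can simulate hybrid $i-1$ or hybrid $i$ respectively. We use the given clauses as the $i$th clause whenever $V$ takes its $i$th value, and generate everything else ourselves. Negating a fresh random set of variables in each run makes the secret uniform and independent across runs.

For each $i$, a constant number of runs estimates the acceptance probability. We compare it with that of hybrid $i-1$, which we can simulate unaided. This distinguishes planted from uniform clauses with probability $2/3$ using $O(N^{3CD/2})$ clauses, contrary to Assumption 2. ∎

### A.5 Gap Instances for Theorems 4 and 5

**Lemma 11.** *Let $P$ be finitely supported, and let $q^*$ attain $J^*(P)$. Suppose $\breve J(T)\ge J^*(P)$ for every logit $T(X)$. Then some $m\in\mathcal M$ satisfies:*

*(i) $m$ maximizes $\mathbb E[m(Z)q^*(X)]$ over $\mathcal M$;*

*(ii) $q^*(x)=r^*\big(\mathbb E[m\mid x];\Pr(Y=1\mid x)\big)$ for all $x$;*

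*(iii) $m(z)q^*(x)\le1$ whenever $P(x,z)>0$.*

*Proof.* By minimax, some $m$ has $\inf_T\mathbb E\breve\ell_m\ge J^*(P)$. Regard both losses as functions of the score, extended to $[0,1]$ by continuity. Then
$$J^*(P)\le\inf_q\mathbb E\breve\ell_m(q)\le\mathbb E\breve\ell_m(q^*)\le\mathbb E\ell_m(q^*)\le J^*(P).$$
Equality in the last step is (i). Equality in the step before gives (iii), by (2). Since $\breve\ell_m\le\ell_m$, the score $q^*$ also minimizes $\mathbb E\ell_m$, which is (ii). ∎

By Lemma 10, it suffices to find distributions for which no such $m$ exists.

**Proof of Theorem 4(b).** Choose a vertex $m^*$ of $\mathcal M$ and a cell $z_0$ with $m^*(z_0)=\lambda F>1$. Choose a mean-zero function $v(Z)$ for which $m^*$ is the unique maximizer of $\mathbb E[mv]$. Let $s_0=\Pr(Y=1)$.

By Assumption 1, $Y$ has a nonzero component orthogonal to $1,f_1,\dots,f_L$. Adding a large multiple of it to $v$ leaves every $\mathbb E[mv]$ unchanged and ensures
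$$\mathbb E[Yv]>s_0(1-s_0)\,\mathbb E[m^*v].\tag{10}$$

Let $X\in\{+,-\}$ with $P(\pm,z)=p(z)(1\pm\delta v(z))/2$. Define $q$ by formula (ii) with $m=m^*$. At $(0;s_0)$, the derivatives of $r^*$ in $r$ and $\mu$ are $1$ and $-s_0(1-s_0)$. So (10) gives $q(+)>q(-)$ for small $\delta>0$. Since $\mathbb E[mq]=\frac\delta2(q(+)-q(-))\mathbb E[mv]$, its unique maximizer is $m^*$.

By Assumption 1, some cell $z_1$ with $y=1$ has $m^*(z_1)\le0$. Add a third value of $X$ whose conditional cell law is $(1-\kappa)\delta_{z_1}+\kappa p$, and define $q$ by (ii) again. For small $\kappa>0$, its score exceeds $1/m^*(z_0)$, because $r^*(\mu;1)=1$ for $\mu\le 0$. Take its mass, cell by cell, from $X=+$. If that mass is small enough, continuity shows that the vertex $m^*$ remains the unique maximizer of $\mathbb E[mq]$.

Thus $(q,m^*)$ is a saddle point of (1), and $q$ attains $J^*(P)$. Condition (i) forces $m=m^*$, and then (iii) fails at $z_0$. ∎

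**Proof of Theorem 4(c).** By symmetry, let $(a,0)$ be the rarest cell. The multipliers are $m(a,y)=\theta_y/p(a,y)$ and $m(b,y)=-\theta_y/p(b,y)$, with $\theta\in[-\lambda,\lambda]^2$.

Let $X$ reveal the group. In group $b$, let it also reveal $Y$. Split group $a$ into a value $x_1$ of mass $\kappa$ with $\Pr(Y=1\mid x_1)=1-\kappa$, and a remaining value $x_2$. Suppose $m$ satisfies (i)–(iii).

Both outcomes occur at $x_1$ and $x_2$, so their scores lie in $(0,1)$. Since $|m|\le\lambda F$, condition (ii) at $x_2$ gives $\mathbb E[q^*\mid a,0]\ge s_1$ for some $s_1\in(0,1)$ that does not depend on small $\kappa$.

First consider $\theta_0$. If $\theta_0<\lambda$, then (i) gives $\Delta_0\le0$, so the score $s$ of cell $(b,0)$ is at least $s_1$. By (ii), $\theta_0/p(b,0)=1/(1-s)$. Whether or not $\theta_0<\lambda$, we obtain
$$m(a,0)\ge\min\{\lambda F,\ 1/(1-s_1)\}>1.$$

Next consider $\theta_1$. If $\theta_1>-\lambda$, then (i) gives $\Delta_1\ge0$, so the score of cell $(b,1)$ is below $1$. By (ii), $m(b,1)>1$. So $\theta_1<0$ in all cases.

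It follows that $\mathbb E[m\mid x_1]\le\kappa\lambda F$. Hence $q^*(x_1)\ge r^*(\kappa\lambda F;1-\kappa)$, which tends to $1$ as $\kappa\to0$. For small $\kappa$ we get $m(a,0)q^*(x_1)>1$, contrary to (iii). ∎

**Proof of the lower bound in Theorem 5.** Let group $a$ have the smallest probability $\eta$ and outcome rate $1/2+\delta$. Let all other groups have rate $1/2$. Take $X=Y$.

A score with values $q_0,q_1$ has $U=(1-\eta)\delta|q_1-q_0|$. For small $\delta$,
$$J\ge\Pr(Y=1)(1-q_1)+\Pr(Y=0)\,q_0+\lambda(1-\eta)\delta(q_1-q_0)\ge\lambda(1-\eta)\delta.$$

Now let $T=(2Y-1)\tau$ with $\tau$ large. Spread it on cell $(a,1)$ only. With probability $1-\kappa$, use the logit of $1/(1+2\delta)$. Otherwise use the larger value that preserves the mean.

As $\tau\to\infty$ and $\kappa\to0$, the mean score of every group tends to $1/2$. The loss tends to $\eta(\frac12+\delta)\log(1+2\delta)\le\eta\delta(1+2\delta)$. By Lemma 2,
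$$J^*(P)\ge\lambda F\cdot\eta\delta,\qquad\inf_T\breve J(T)\le(1+2\delta)\,\eta\delta.$$
For $C<\lambda F$, choose $\delta$ with $C(1+2\delta)<\lambda F$. Lemma 10 then rules out the guarantee $C\cdot\mathrm{OPT}+\varepsilon$ for small $\varepsilon$. ∎
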